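# Exact Coverage and Optimal Selection among Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among several conformal prediction sets after seeing them can destroy their coverage. Hegazy, Aolaritei, Jordan and Dieuleveut showed that an $(\eta,\tau,\nu)$-stable choice among sets of level $1-\alpha$ has miscoverage at most $\alpha e^\eta+\tau+\nu$. We replace this bound by an identity that gives the worst-case miscoverage of every selection rule, for every finite family of predictors and every input distribution. The identity can give $2\alpha$ where every stability bound is vacuous, and it yields a converse to the stability theorem. We then construct two procedures that use no labels, have finite-sample coverage, and approach the expected size of the best valid rule. Matching lower bounds show that their rates are minimax optimal.

## 1 Introduction

Conformal prediction turns a predictive model into a set that contains the label with a prescribed probability [1]. Different models, scores and data splits give different sets $C_1(X),\dots,C_K(X)$, each with miscoverage at most $\alpha$. A user would like to report a small one at each input. However, a set may be small precisely when it is wrong, and the smallest set can have miscoverage $\min\{1,K\alpha\}$. Hegazy et al. [2] control this effect by requiring the selection to be stable. Their main theorem is a sufficient condition, and their mechanism MinSE is optimal among stable rules for some unspecified prior. This leaves open which rules are valid and how to find the best one.

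**Contributions and outline.** After recalling the stability theorem in Section 2, we compute in Section 3 the exact worst-case miscoverage of an arbitrary rule under the same coverage hypothesis (Theorem 1). The formula implies the stability bound and the information-theoretic bounds of [4, 5, 6]. It shows that stability is necessary for distribution-free rules that see only the sizes, and unnecessary for rules that see the sets.

We then learn the best valid rule at a target miscoverage $\delta$ from $N$ unlabeled inputs. Write $L=\delta/\alpha$. Section 4 gives an online procedure whose expected size is within $14\sqrt{L\log(eK/L)/N}$ of the best size-based rule. Section 5 gives a tuning-free batch procedure that competes with all valid rules and also applies to split conformal sets. Under a margin condition with parameter $\kappa$, its excess size is of order $\kappa^{-1}\sqrt{\log K/(N\alpha)}$. Section 6 shows that both rates are optimal up to universal constants.

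**Related Work.** The closest work is [2], which builds on the stability framework of Zrnic and Jordan [3]. Other post-selection bounds use max-information [4], maximal leakage [5] or total variation leakage [6]. Sharpness statements for such bounds exhibit particular rules and sets that attain them, whereas our formula is exact for each rule and each family of sets. With calibration labels and scores, one can instead recalibrate after selection [7, 8, 9]. Our procedures need only the sets. Black-box sets can also be merged by voting [10, 11]. Huang et al. [12] learn voting weights under which every candidate remains conditionally valid, and compete with the best single candidate. Our benchmark may favor a different candidate at every input.

Several of our tools are borrowed. Sharp probability bounds by linear programming duality go back to Hailperin [13]. Balsubramani and Freund [14] combine classifiers by playing against all labelings of an unlabeled batch that respect known error bounds, and [15, 16] develop this idea for weak supervision. Theorem 1 and our batch program adapt their viewpoint to set selection. The online procedure combines exponentiated gradient steps [17] with a virtual queue [18]. What we add is the exact form and converse of the stability theorem, the size guarantees under an exact coverage constraint, and the lower bounds.

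## 2 Preliminaries in Stable Selection

**Setting.** Fix $K\ge2$, $\alpha\in(0,1)$ and predictors $x\mapsto C_i(x)\subseteq\mathcal Y$. Define the miss vector and the size vector by
$$M(x,y)=\big(\mathbb 1\{y\notin C_i(x)\}\big)_{i\in[K]},\qquad \xi(x)=\big(\lambda(C_i(x))\big)_{i\in[K]}.$$
Statements about size assume $\xi(x)\in[0,1]^K$. A law of $(X,Y)$ is *valid* if $\mathbb E M_i(X,Y)\le\alpha$ for all $i$. Let $\mathcal Q$ be the set of valid laws, and let $\mathcal Q(P)$ be the set of those with $X\sim P$. An *instance* consists of the predictors and a law $P$ with $\mathcal Q(P)\neq\emptyset$.

A *rule* is a measurable map $p$ from $\mathcal X$ to the simplex $\Delta\subset\mathbb R^K$. It draws $\hat S\sim p(X)$ using independent randomness, so its miscoverage under $Q$ is
$$\operatorname{mis}(p,Q)=\mathbb P\{Y\notin C_{\hat S}(X)\}=\mathbb E_Q\langle p(X),M(X,Y)\rangle .$$
Random sets, as in [2], are covered by including the sets and the selector's input in $X$.

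We assume that, for each $z\in\{0,1\}^K$, the inputs at which some label has miss vector $z$ form a measurable set, on which such a label can be chosen measurably. This holds for finite label spaces and for intervals with measurable endpoints. Minimizers are chosen measurably, $\|\cdot\|$ is the $\ell_1$ norm, and $e_i$ is the $i$-th basis vector.

**Stability.** For $w\in\mathbb R_+^K$ and $q\in\Delta$, let $\sigma_w(q)=\sum_i(q_i-w_i)_+$. This is the maximum of $\sum_{i\in O}(q_i-w_i)$ over $O\subseteq[K]$. A rule is therefore $(\eta,\tau,\nu)$-stable in the sense of [2, 3] exactly when, for some prior $b\in\Delta$,
$$\mathbb P\{\sigma_{e^\eta b}(p(X))\le\tau\}\ge1-\nu .$$
Theorem 1 of [2] states that such a rule satisfies
$$\operatorname{mis}(p,Q)\le\alpha e^\eta+\tau+\nu .\tag{1}$$
At each input, MinSE minimizes $\langle q,\xi(x)\rangle$ over $q\in\Delta$ subject to $\sigma_{e^\eta b}(q)\le\tau$.

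## 3 Exact Coverage after Selection

### 3.1 Valid Selection via Coverage Slack

Stability compares the rule with a reference on every subset of indices, with the same tolerance at almost every input. For coverage, only the subsets that can miss a common label matter, and only the average tolerance matters.

**Definition 1 (Coverage slack).** For $w\in\mathbb R_+^K$, $q\in\Delta$ and $x\in\mathcal X$, let
$$\tau_w(q,x)=\max_{y\in\mathcal Y}\,\langle q-w,M(x,y)\rangle .$$

The slack is jointly convex in $(q,w)$, and $-\|w\|\le\tau_w(q,x)\le\sigma_w(q)\le1$.

**Theorem 1 (Exact post-selection miscoverage).** *Let $p$ be any rule.*

*(i) For every instance,*
$$\sup_{Q\in\mathcal Q(P)}\operatorname{mis}(p,Q)=\min_{w\in\mathbb R_+^K}\Big\{\alpha\|w\|+\mathbb E_P\,\tau_w(p(X),X)\Big\},\tag{2}$$
*and the minimum is attained in $[0,K^{K/2}]^K$.*

*(ii) If $\mathcal Q\ne\emptyset$, then*
$$\sup_{Q\in\mathcal Q}\operatorname{mis}(p,Q)=\min_{w\in\mathbb R_+^K}\Big\{\alpha\|w\|+\sup_x\tau_w(p(x),x)\Big\}.\tag{3}$$

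In words, a rule is valid at level $\delta$ if and only if a single weight vector certifies it. No smaller bound follows from the marginal coverage of the candidates. Earlier bounds correspond to particular weights, with $\tau_w$ replaced by the larger $\sigma_w$.

**Corollary 1 (Comparison with earlier bounds).** *Let $\bar p=\mathbb E\,p(X)$. The value of (2) is at most each of the following:*

1. *$\alpha e^\eta+\tau+\nu-\tau\nu$, if the rule is $(\eta,\tau,\nu)$-stable with $\tau\le1$;*
2. *$\alpha e^k+\mathbb E\,\sigma_{e^k\bar p}(p(X))$, for every $k\ge0$;*
3. *$\alpha\sum_i\operatorname{ess\,sup}p_i(X)$.*

Item 1 implies (1). In item 2, the expectation is the least $\beta$ such that the law of $(X,\hat S)$ is at most $e^k$ times the product of its marginals, plus $\beta$, on every event. This gives the max-information bound [4] and, at $k=0$, the bound of [6]. Item 3 is the maximal leakage bound [5].

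Theorem 1 also improves MinSE without any additional data. Replace its constraint by $\tau_{e^\eta b}(q,x)\le\tau$. By (3), the guarantee $\alpha e^\eta+\tau$ is unchanged, and the expected size is no larger at any input. The new constraint consists of at most $2K+1$ linear inequalities for intervals, and at most $|\mathcal Y|$ in classification.

### 3.2 Application to Size-Based Rules

The mechanisms of [2] have the form $p(\xi)$ and are meant to work whatever sets have those sizes. For such rules, the exact slack is $\sigma_w$.

**Corollary 2 (Necessity of stability).** *Let $p:[0,1]^K\to\Delta$ be measurable.*

*(i) Over all predictors and valid laws under which $\xi$ has a given distribution, the worst-case miscoverage is*
$$\min_{w\in[0,1]^K}\big\{\alpha\|w\|+\mathbb E\,\sigma_w(p(\xi))\big\}.\tag{4}$$
*For a deterministic rule, this equals $\sum_i\min\{\alpha,\mathbb P(\hat S=i)\}$.*

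*(ii) The miscoverage is at most $\delta$ for all predictors and all valid laws if and only if there are $b\in\Delta$, $\eta\in[-\infty,\infty)$ and $\tau\ge0$ with $\alpha e^\eta+\tau\le\delta$ and $\sigma_{e^\eta b}(p(\xi))\le\tau$ for every $\xi$.*

### 3.3 Examples and the Size of the Improvement

**Example 1 (A valid rule that is not stable).** Let $K-2\ge1/\alpha$, let $0<\epsilon<1$, and let $X$ be uniform on $\{3,\dots,K\}$. Take $C_1=[\epsilon-1,\epsilon]$ and $C_X=[0,\epsilon]$, and let every other set be $[0,1]$. The smallest set is $C_X=C_1\cap C_2$. With $w=e_1+e_2$, the rule that selects it has zero slack. It therefore has length $\epsilon$ and miscoverage at most $2\alpha$.

For any rule and any $w$, we have $p_X\le w_X+\sigma_w(p)$, and hence
$$\mathbb P(\hat S=X)\le\alpha\|w\|+\mathbb E\,\sigma_w(p(X)).$$
Thus (1) and all the bounds in Corollary 1 are at least $1$ for the smallest-set rule. Every rule that they certify at level $2\alpha$ has expected length at least $1-2\alpha$.

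**Example 2 (Weights cannot be tuned freely at each input).** AdaMinSE [2] chooses $\eta,\tau\ge0$ together with $q$, after seeing $\xi$, subject to $\alpha e^\eta+\tau\le\delta$. Take $\alpha=0.05$, $\delta=0.1$, $K=100$ and the uniform prior. Let a uniformly random subset of the sets be empty, and let the others equal $\mathcal Y=[0,1]$. The subset has $50$ elements with probability $4/49$ and one element otherwise. Each candidate then has miscoverage $0.05$.

In the first case, AdaMinSE uses $(e^\eta,\tau)=(2,0)$ and always selects an empty set. In the second, it uses $(1,0.05)$ and selects the empty set with probability $0.06$. Its miscoverage is $67/490\approx0.137>\delta$. Hence Proposition 2 of [2], as stated in the June 2025 arXiv version, does not hold. The next two sections give valid ways to learn the weights.

## 4 Extension to Online Selection

Fix a target $\delta\in[\alpha,1)$ and let $L=\delta/\alpha$. Let $(X_t,Y_t)_{t\le N}$ be i.i.d. from a valid law. A *label-free procedure* computes $\hat S_1,\dots,\hat S_N$ from the predictors, the inputs and independent randomness. We measure it by
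$$\mathrm{Mis}_N=\frac1N\sum_{t=1}^N\mathbb P\{Y_t\notin C_{\hat S_t}(X_t)\},\qquad \mathrm{Size}_N=\frac1N\sum_{t=1}^N\mathbb E\,\lambda\big(C_{\hat S_t}(X_t)\big).$$
If the inputs are available together, shuffling them first turns both averages into guarantees for each individual $t$.

Let $\mathrm{OPT}_{\rm size}$ be the infimum of $\mathbb E\langle p(\xi),\xi\rangle$ over size-based rules for which (4) is at most $\delta$. These rules may depend on the unknown law of $\xi$. They include MinSE with every choice of $(b,\eta,\tau)$ such that $\alpha e^\eta+\tau\le\delta$.

The algorithm below sees only the sizes $\xi_t=\xi(X_t)$, one at a time. It learns weights $w_t$ and a price $\mu_t$ for slack. When the price is high, it uses no slack at all.

**Algorithm 1 (Online selection with learned weights).** Let $\Lambda=L\log(eK/L)$ and $\beta=\sqrt{\Lambda/(18N)}$. Start from $w_1=(L/K)\mathbf 1$ and $\mu_1=3$. For $t=1,\dots,N$:

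1. Observe $\xi_t$ and define the convex function
$$f_t(w)=\mu_t\alpha\|w\|+\min_{q\in\Delta}\{\langle q,\xi_t\rangle+\mu_t\sigma_w(q)\},\qquad w\in\mathbb R_+^K.$$
2. If $\mu_t\le2$, set $v_t=w_t$ and let $p_t$ attain the minimum in $f_t(w_t)$. Otherwise, set $v_t=w_t+(1-\|w_t\|)_+e_1$ and let $p_t$ minimize $\langle q,\xi_t\rangle$ over $\{q\in\Delta:q\le v_t\}$.
3. Draw $\hat S_t\sim p_t$. Set $c_t=\alpha\|v_t\|+\sigma_{v_t}(p_t)$ and $\mu_{t+1}=\big(\mu_t+(c_t-\delta)/\sqrt N\big)_+$.
4. Take a subgradient $g_t$ of $f_t$ at $w_t$ and set $w_{t+1,i}=w_{t,i}e^{-\beta g_{t,i}}$. If $\|w_{t+1}\|>L$, rescale it to have norm $L$.

**Theorem 2 (Online size-based selection).** *Let $\alpha\le\delta\le1/2$, $K\ge L$ and $N\ge\Lambda$. Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb P\{Y_t\notin C_{\hat S_t}(X_t)\}\le\delta\quad\text{for every }T\le N,$$
$$\mathrm{Size}_N\le\mathrm{OPT}_{\rm size}+14\sqrt{\frac{L\log(eK/L)}{N}} .$$

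Thus the prior and the stability parameters can be learned with no loss of coverage. When $K\le L$, nothing needs to be learned, because the smallest set is valid by the union bound.

## 5 Batch Selection in Split Conformal Prediction

We now use the sets themselves and compete with all valid rules. We treat two cases together.

- **Fixed predictors.** The batch is i.i.d. from a valid law. We set $m=\infty$ and let $\mathcal D$ be trivial.
- **Split conformal predictors.** Each $C_i$ is the split conformal set of level $1-\alpha$ for a fixed score and $m$ calibration points. The calibration sets may overlap or coincide. Their union $\mathcal D$ and the batch are i.i.d. The selector does not need access to $\mathcal D$.

Weights fitted to the batch can favor candidates that happen to miss often on it. We pay for this with a penalty. Let
$$\ell=\log(K+1),\qquad h=\frac1N+\frac1{m+1},\qquad \gamma=2\sqrt{\alpha h\ell}+h\ell,$$
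$$\operatorname{pen}(r)=\gamma\Big(1+r+\frac{r\log_+r}{\ell}\Big),\qquad\text{where }\log_+r=\max\{0,\log r\}.$$
If $\delta<\alpha+2\gamma$, always select $C_1$. Otherwise, solve the convex program
$$\begin{aligned}\min_{p_1,\dots,p_N\in\Delta,\ w\in\mathbb R_+^K}\quad&\frac1N\sum_{t=1}^N\langle p_t,\xi_t\rangle\\ \text{s.t.}\quad&\alpha\|w\|+\frac1N\sum_{t=1}^N\tau_w(p_t,X_t)+\operatorname{pen}(\|w\|)\le\delta,\end{aligned}\tag{5}$$
and draw $\hat S_t\sim p_t$. The point $p_t=w=e_1$ is feasible. A minimizer exists because the penalty grows superlinearly.

**Theorem 3 (Batch selection).** *Let $\alpha<\delta<1$. In both cases, this procedure has $\mathrm{Mis}_N\le\delta$.*

*Moreover, let $R\ge L$. Consider any rule $p$ and weights $w$, both possibly depending on $\mathcal D$ and on the data distribution, such that almost surely*
$$\|w\|\le R\quad\text{and}\quad\alpha\|w\|+\mathbb E[\tau_w(p(X),X)\mid\mathcal D]\le\delta .$$
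*Then*
$$\mathrm{Size}_N\le\mathbb E\langle p(X),\xi(X)\rangle+\frac{R\gamma}{\delta-\alpha}\Big(3+\frac{\log R}{\ell}\Big).\tag{6}$$

The procedure does not need to know $R$. Taking $R=L$ covers MinSE with its best parameters, as well as the rule of Example 1 when $\delta\ge2\alpha$.

For fixed predictors, define
$$\mathrm{OPT}=\inf\Big\{\mathbb E\langle p(X),\xi(X)\rangle:\ \sup_{Q\in\mathcal Q(P)}\operatorname{mis}(p,Q)\le\delta\Big\}.$$
No label-free procedure that is valid throughout $\mathcal Q(P)$ has $\mathrm{Size}_N<\mathrm{OPT}$. Indeed, the rule $x\mapsto N^{-1}\sum_t\mathbb P(\hat S_t=\cdot\mid X_t=x)$ has the same size and miscoverage as the procedure.

We say that an instance has *margin* $\kappa\in(0,1]$ if some law with $X\sim P$ satisfies $\mathbb EM_i\le(1-\kappa)\alpha$ for all $i$. This need not be the true law. For example, sets that always share a point have margin $1$. If some point predictor lies outside each set with probability at most $\alpha/2$, the instance has margin $1/2$.

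**Corollary 3 (Competing with every valid rule).** *For fixed predictors, the batch procedure satisfies the following.*

*(i) On every instance, $\mathrm{Size}_N\le\mathrm{OPT}+c/\sqrt N$, where $c$ depends only on $(\alpha,\delta,K)$.*

*(ii) If $\delta\ge2\alpha$, the instance has margin $\kappa$, and $K\ge L/\kappa$, then*
$$\mathrm{Size}_N\le\mathrm{OPT}+\frac{24}{\kappa}\sqrt{\frac{\log(K+1)}{N\alpha}} .$$

## 6 Minimax Lower Bounds

The following bounds apply to all label-free procedures, including those that inspect the whole batch and all the sets.

**Theorem 4 (Optimality of both rates).** *Let $2\alpha\le\delta\le1/4$.*

*(i) Let $\kappa\le1/2$ and $K\ge16(L/\kappa)^2$. Suppose that a label-free procedure has $\mathrm{Mis}_N\le\delta$ under every valid law of every instance with margin $\kappa$. Then, on some such instance,*
$$\mathrm{Size}_N\ge\mathrm{OPT}+\frac1{200}\min\Big\{1,\frac1\kappa\sqrt{\frac{\log K}{N\alpha}}\Big\}.$$

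*(ii) Let $K\ge24L$. Suppose that a label-free procedure has $\mathrm{Mis}_N\le\delta$ under every valid law of every instance with margin $1$. Then, on some such instance,*
$$\mathrm{Size}_N\ge\mathrm{OPT}_{\rm size}+\frac1{200}\min\Big\{1,\sqrt{\frac{L\log(eK/L)}{N}}\Big\}.$$

In these ranges, Corollary 3(ii) and Theorem 2 are sharp in all their parameters. Taking $N=1$ shows that any valid rule fixed in advance, such as MinSE with a given prior, has worst-case excess size at least $1/200$. We do not claim that Corollary 3(ii) is sharp for $\kappa>1/2$, or that the dependence on $m$ in (6) is optimal.

## References

[1] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

[2] M. Hegazy, L. Aolaritei, M. I. Jordan and A. Dieuleveut. Valid selection among conformal sets. *NeurIPS*, 2025. arXiv:2506.20173.

[3] T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. *Annals of Statistics*, 2023.

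[4] R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

[5] A. R. Esposito, M. Gastpar and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 2021.

[6] S. Banerjee. A leakage bound for confidence sets after black-box selection. arXiv:2604.26706, 2026.

[7] Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *JASA*, 2025.

[8] R. Liang, W. Zhu and R. F. Barber. Conformal prediction after efficiency-oriented model selection. Preprint, 2024.

[9] Y. Wang and T. Wang. Localized conformal model selection. arXiv:2602.19284, 2026.

[10] M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. Preprint, 2024.

[11] M. Gasparin and A. Ramdas. Conformal online model aggregation. Preprint, 2024.

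[12] L. Huang, L. Pang, Y. Wu and C. Ye. Weighted confidence set via randomized allocation and honest weighting. arXiv:2612.23955, 2026.

[13] T. Hailperin. Best possible inequalities for the probability of a logical function of events. *American Mathematical Monthly*, 1965.

[14] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

[15] C. Arachie and B. Huang. Adversarial label learning. *AAAI*, 2019.

[16] A. Mazzetto, C. Cousins, D. Sam, S. H. Bach and E. Upfal. Adversarial multiclass learning under weak supervision with performance guarantees. *ICML*, 2021.

[17] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[18] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

[19] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

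[20] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

## Outline of the Appendix

Appendix A.1 proves the exact formulas and their corollaries. Appendices A.2 and A.3 analyze the online and batch procedures. Appendix A.4 proves the lower bounds.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 1.** By Definition 1, for all $q,w,x,y$,
$$\langle q,M(x,y)\rangle\le\langle w,M(x,y)\rangle+\tau_w(q,x).\tag{7}$$
Taking expectations under a valid law proves "$\le$" in (2) and (3). For the reverse inequalities, let $\mathcal M(x)=\{M(x,y):y\in\mathcal Y\}$.

(i) Suppose first that $p$ takes finitely many values. Partition $\mathcal X$ into finitely many measurable cells $c$ on which $p=p_c$ and $\mathcal M=\mathcal M_c$ are constant. A law with $X\sim P$ determines the numbers $a_{c,z}=\mathbb P(X\in c,M=z)$ for $z\in\mathcal M_c$. By our measurability assumption, every nonnegative array with $\sum_za_{c,z}=P(c)$ arises in this way. The left side of (2) is therefore the value of the feasible, bounded linear program
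$$\max_{a\ge0}\ \sum_{c,z}a_{c,z}\langle p_c,z\rangle\quad\text{s.t.}\quad\sum_za_{c,z}=P(c)\ \text{ for all }c,\qquad\sum_{c,z}a_{c,z}\,z\le\alpha\mathbf 1 .$$
Dualizing the last constraint shows that this value is the minimum over $w\ge0$ of
$$\Phi(w)=\alpha\|w\|+\sum_cP(c)\max_{z\in\mathcal M_c}\langle p_c-w,z\rangle ,$$
which is the right side of (2).

To bound a minimizer, fix a choice of $z_c\in\mathcal M_c$ for every cell. The function $\Phi$ is affine on the polyhedron
$$\{w\ge0:\ \langle p_c-w,z_c-z\rangle\ge0\ \text{ for all }c\text{ and }z\in\mathcal M_c\}.$$
These finitely many polyhedra contain no line and cover $\mathbb R_+^K$, so the minimum is attained at a vertex of one of them. A vertex solves a nonsingular $K\times K$ system with coefficients in $\{0,\pm1\}$ and right-hand sides in $[-1,1]$. The determinant is a nonzero integer. Cramer's rule and Hadamard's inequality then give $w_i\le K^{K/2}$.

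For general $p$ and $\epsilon>0$, choose a finitely valued rule $p'$ with $\|p(x)-p'(x)\|\le\epsilon$ for all $x$. Replacing $p$ by $p'$ changes every miscoverage and every slack by at most $\epsilon$. Hence the minimum of the continuous objective in (2) over the compact box $[0,K^{K/2}]^K$ is at most the left side plus $2\epsilon$. Let $\epsilon\to0$.

(ii) Let $\mathcal M=\bigcup_x\mathcal M(x)$, and for $z\in\mathcal M$ let $v(z)=\sup\{\langle p(x),z\rangle:z\in\mathcal M(x)\}$. Let $a$ be a distribution on $\mathcal M$ with $\sum_za_zz\le\alpha\mathbf 1$. Put mass $a_z$ on a pair $(x,y)$ that has miss vector $z$ and nearly attains $v(z)$. This gives valid laws with miscoverage arbitrarily close to $\sum_za_zv(z)$. By linear programming duality, the maximum of this sum over $a$ is
$$\min_{w\ge0}\Big\{\alpha\|w\|+\max_{z\in\mathcal M}\big(v(z)-\langle w,z\rangle\big)\Big\}.$$
The inner maximum equals $\sup_x\tau_w(p(x),x)$. ∎

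**Proof of Corollary 1.** Use $\tau_w\le\sigma_w$ in (2). For item 1, take $w=e^\eta b$. Then $\sigma_w(p(X))$ is at most $\tau$ with probability at least $1-\nu$, and it is always at most $1$. Its mean is thus at most $\tau+(1-\tau)\nu$. For item 2, take $w=e^k\bar p$. For item 3, take $w_i=\operatorname{ess\,sup}p_i(X)$, so that $\sigma_w(p(X))=0$ almost surely. ∎

**Proof of Corollary 2.** The upper bounds follow from (7) and $\tau_w\le\sigma_w$.

For the converses, choose distinct points $y_z\in(1,2)$ indexed by $z\in\{0,1\}^K$. Let $\mathcal Y=[0,1]\cup\{y_z\}_z$, let $\lambda$ be Lebesgue measure, and put
$$T_i=\{y_z:z_i=0\},\qquad C_i(x)=[0,x_i]\cup T_i,\qquad x\in[0,1]^K.\tag{8}$$
Then $\xi(x)=x$ and $M(x,y_z)=z$, so $\tau_w=\sigma_w$. The label $y_0$ belongs to every set, so $\mathcal Q(P)\neq\emptyset$ for every $P$.

Now (2) gives (4), since truncating the coordinates of $w$ at $1$ does not increase the objective. For a deterministic rule, coordinate $i$ contributes $\alpha w_i+(1-w_i)\mathbb P(\hat S=i)$, whose minimum over $[0,1]$ is as stated. Part (ii) follows from (3), by writing a minimizer as $w=e^\eta b$ and setting $\tau=\sup_\xi\sigma_w(p(\xi))$. ∎

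### A.2 Proofs of Section 4

**Proof of Theorem 2.** Throughout the algorithm, $w_t>0$, $\|w_t\|\le L$ and $\|v_t\|\le L$. In particular, $|c_t-\delta|\le1$.

*Step 1: coverage.* If $\mu_t\le2$, then $\mu_{t+1}\le3$. If $\mu_t>2$, then $c_t=\alpha\|v_t\|\le\delta$, so $\mu_{t+1}\le\mu_t$. Hence $\mu_t\le3=\mu_1$ for all $t$, and
$$\sum_{t\le T}(c_t-\delta)\le\sqrt N(\mu_{T+1}-\mu_1)\le0 .$$
The vector $v_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so it is independent of $(X_t,Y_t)$. By (7), the miscoverage at time $t$ is at most $\mathbb Ec_t$. This proves the coverage claim.

*Step 2: the cost of a round.* We claim that
$$\langle p_t,\xi_t\rangle+\mu_tc_t\le f_t(w_t).\tag{9}$$
This is an equality when $\mu_t\le2$. Otherwise, let $q$ attain the minimum in $f_t(w_t)$ and let $s=\sigma_{w_t}(q)$. The coordinatewise minimum $q\wedge w_t$ has mass $1-s$, so $\|v_t\|\le\|w_t\|+s$. Since $\|v_t\|\ge1$, we can add mass $s$ to $q\wedge w_t$ and obtain a probability vector below $v_t$. Thus $\langle p_t,\xi_t\rangle\le\langle q,\xi_t\rangle+s$. The left side of (9) is therefore at most
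$$\langle q,\xi_t\rangle+\mu_t\alpha\|w_t\|+(1+\mu_t\alpha)s .$$
Since $\mu_t>2$ and $\alpha\le1/2$, we have $1+\mu_t\alpha\le\mu_t$, and (9) follows.

*Step 3: the price.* The update gives $\mu_{t+1}^2\le\mu_t^2+2\mu_t(c_t-\delta)/\sqrt N+1/N$. Summing over $t$ and using $\mu_1=3$ yields
$$\sum_{t\le N}\mu_t(\delta-c_t)\le5\sqrt N.\tag{10}$$

*Step 4: the weights.* Let $\phi(w)=f_t(w)-\mu_t\alpha\|w\|$. This function is convex, being a partial minimum of a jointly convex function. It is nonincreasing and $\mu_t$-Lipschitz in each coordinate. Since $w_t>0$, it follows that $g_t=\mu_t\alpha\mathbf 1-d_t$ with $d_t\in[0,\mu_t]^K$.

Moreover, $\phi(0)=\min_i\xi_{t,i}+\mu_t$ and $\phi(w_t)\ge\min_i\xi_{t,i}$. Convexity gives $\langle d_t,w_t\rangle\le\phi(0)-\phi(w_t)\le\mu_t$. Consequently,
$$|g_{t,i}|\le3,\qquad\sum_iw_{t,i}g_{t,i}^2\le\mu_t^2\alpha^2L+\mu_t\langle d_t,w_t\rangle\le18 .$$

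Fix $u\in[0,1]^K$ with $\|u\|\le L$, and let
$$\Psi(w)=\sum_i\big(u_i\log(u_i/w_i)-u_i+w_i\big)\ge0 .$$
Then $\Psi(w_1)\le L\log(K/L)+L=\Lambda$. Because $N\ge\Lambda$, we have $3\beta\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$, the multiplicative step increases $\Psi$ by at most $\beta\langle u-w_t,g_t\rangle+18\beta^2$. Rescaling from norm $aL$ to norm $L$, with $a>1$, changes $\Psi$ by $\|u\|\log a-L(a-1)\le0$. Summing over $t$ gives
$$\sum_{t\le N}\big(f_t(w_t)-f_t(u)\big)\le\sum_{t\le N}\langle w_t-u,g_t\rangle\le\frac\Lambda\beta+18\beta N\le9\sqrt{N\Lambda}.\tag{11}$$

*Step 5: conclusion.* Combining (9), (10) and (11), and using $\Lambda\ge1$,
$$\sum_{t\le N}\langle p_t,\xi_t\rangle\le\sum_{t\le N}\big(f_t(u)-\mu_t\delta\big)+14\sqrt{N\Lambda}.$$
Let $p$ be a size-based rule for which (4) is at most $\delta$, and let $u$ be a minimizer in (4). Then $u\in[0,1]^K$ and $\|u\|\le L$. Since $\mu_t\ge0$ is independent of $\xi_t$,
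$$\mathbb E[f_t(u)-\mu_t\delta]\le\mathbb E\langle p(\xi),\xi\rangle+\mathbb E[\mu_t]\big(\alpha\|u\|+\mathbb E\,\sigma_u(p(\xi))-\delta\big)\le\mathbb E\langle p(\xi),\xi\rangle .$$
Take expectations, divide by $N$, and take the infimum over $p$. ∎

### A.3 Proofs of Section 5

**Notation.** Let $F_i=N^{-1}\sum_tM_i(X_t,Y_t)$ and $A_i=\mathbb E[F_i\mid\mathcal D]$. Let $D=\max_i(F_i-\alpha)_+$ and $D_0=\max_i(A_i-\alpha)_+$.

We use one standard fact about split conformal prediction [19]. With $k=\lfloor\alpha(m+1)\rfloor$, the conditional miscoverage $A_i$ is stochastically dominated by a $\mathrm{Beta}(k,m+1-k)$ variable, and it is zero if $k=0$.

**Lemma 1.** *Define $s$ by $1/s=h+\sqrt{\alpha h/\ell}$. Then $1/s\le\gamma/\ell$ and $\mathbb Ee^{s(D-\gamma)}\le1$. In particular, $\mathbb ED_0\le\mathbb ED\le\gamma$.*

*Proof.* The first claim is immediate. The $j$-th moment of the Beta variable is at most $k(k+1)\cdots(k+j-1)/(m+1)^j$. Hence, for $0\le a<m+1$,
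$$\log\mathbb Ee^{aA_i}\le-k\log\Big(1-\frac a{m+1}\Big)\le\frac{\alpha a}{1-a/(m+1)} .$$
The outer inequality also holds for fixed predictors, where $A_i\le\alpha$ and $m=\infty$.

Given $\mathcal D$, the variable $NF_i$ is binomial. With $a=s/(1-s/N)$,
$$\mathbb E[e^{sF_i}\mid\mathcal D]\le\exp\big(A_iN(e^{s/N}-1)\big)\le e^{aA_i}.$$
Since $s<1/h$, we have $a<m+1$. The two displays give $\log\mathbb Ee^{s(F_i-\alpha)}\le\alpha hs^2/(1-hs)$. Now $e^{sD}\le1+\sum_ie^{s(F_i-\alpha)}$, so
$$\frac1s\log\mathbb Ee^{sD}\le\frac\ell s+\frac{\alpha h}{1/s-h}=\gamma .$$
The last claim follows from Jensen's inequality. ∎

**Proof of Theorem 3.** *Coverage.* The claim is clear if the procedure always selects $C_1$. Otherwise, let $(p_t)$ and $\hat w$ solve (5). Put $r=\|\hat w\|$ and $Z=e^{s(D-\gamma)}$. Apply the inequality $ra\le r\log r-r+e^a$ with $a=s(D-\gamma)$. Since $1/s\le\gamma/\ell\le\gamma$, we get
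$$rD\le r\gamma+\frac{r\log_+r+Z}{s}\le\operatorname{pen}(r)+\gamma(Z-1).$$
By (7) and the constraint in (5),
$$\frac1N\sum_t\langle p_t,M(X_t,Y_t)\rangle\le\alpha r+rD+\frac1N\sum_t\tau_{\hat w}(p_t,X_t)\le\delta+\gamma(Z-1).$$
The left side has mean $\mathrm{Mis}_N$, and $\mathbb EZ\le1$ by Lemma 1.

*Size.* Since $R\ge1$, we have $\operatorname{pen}(R)\le R\gamma(2+\log R/\ell)$. If $\operatorname{pen}(R)\ge\delta-\alpha$, the last term of (6) is at least $1$ and there is nothing to prove. Otherwise $2\gamma\le\operatorname{pen}(R)<\delta-\alpha$, so the procedure solves (5). Put
$$U_t=\tau_w(p(X_t),X_t),\qquad V=\Big(\alpha\|w\|+\frac1N\sum_tU_t-\delta\Big)_+,\qquad\vartheta=\frac{\operatorname{pen}(R)+V}{\delta-\alpha+V}\le1 .$$
Consider $p'_t=(1-\vartheta)p(X_t)+\vartheta e_1$ and $w'=(1-\vartheta)w+\vartheta e_1$. We have $\|w'\|\le R$ and $\tau_{e_1}(e_1,x)=0$. By convexity of the slack and monotonicity of the penalty, the constraint in (5) evaluates at this point to at most
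$$(1-\vartheta)(\delta+V)+\vartheta\alpha+\operatorname{pen}(R)=\delta .$$
The point is therefore feasible. Its objective exceeds $N^{-1}\sum_t\langle p(X_t),\xi_t\rangle$ by at most $\vartheta\le(\operatorname{pen}(R)+V)/(\delta-\alpha)$. It remains to show that $\mathbb EV\le R\gamma$.

By (7), $U_t\ge-\langle w,M(X_t,Y_t)\rangle$. Hence
$$\mathbb E[(U_t)_-\mid\mathcal D]\le\alpha\|w\|+RD_0 .$$
The hypothesis $\mathbb E[U_t\mid\mathcal D]\le\delta-\alpha\|w\|$ then gives
$$\mathbb E[(U_t)_+\mid\mathcal D]\le\delta+RD_0 .$$
Both bounds are at most $R(\alpha+D_0)$, because $\delta\le R\alpha$. Since $|U_t|\le R$, we obtain $\mathbb E[U_t^2\mid\mathcal D]\le2R^2(\alpha+D_0)$.

Given $\mathcal D$, the $U_t$ are i.i.d., and $V$ is at most the positive part of their centered average. The positive part of a centered variable has mean at most half the standard deviation. By Jensen's inequality and Lemma 1,
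$$\mathbb EV\le R\sqrt{\frac{\alpha+\gamma}{2N}} .$$
Finally, $\gamma^2=\gamma h\ell+2\gamma\sqrt{\alpha h\ell}\ge(\gamma+\alpha)/N$, so $\mathbb EV\le R\gamma$. ∎

**Proof of Corollary 3.** By Theorem 1, every rule in the definition of $\mathrm{OPT}$ has weights with $\alpha\|w\|+\mathbb E\,\tau_w\le\delta$ and $\|w\|\le K^{K/2+1}$. Part (i) follows from (6) with $R=\max\{L,K^{K/2+1}\}$.

For (ii), take expectations in (7) under the law that witnesses the margin. This gives $\mathbb E\,\tau_w\ge-(1-\kappa)\alpha\|w\|$, and hence $\kappa\alpha\|w\|\le\delta$. We may therefore take $R=L/\kappa\le K$. Since $\delta-\alpha\ge\delta/2$, the last term of (6) is at most $8\gamma/(\kappa\alpha)$. With $a=\sqrt{\ell/(N\alpha)}$, we have $\gamma/\alpha=2a+a^2$. If $a\le1$, the excess is at most $24a/\kappa$. If $a>1$, the claim is trivial. ∎

### A.4 Proofs of Section 6

We use Fano's inequality [20] in the following form. Let $j$ be uniform on $[H]$ and let the data have law $P_j$ given $j$. Then, for any reference law $P_0$, every estimator recovers $j$ with probability at most $(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log H$.

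**Proof of Theorem 4.** Both constructions use the space $\mathcal Y$ and the null sets $T_i$ from (8), and all sizes are $0$ or $1$. We arrange $BH$ of the candidates in $B$ blocks of $H\ge16$ candidates each. The remaining candidates are *spare* and always have size $1$.

A hidden vector $\theta\in[H]^B$ marks one *good* candidate $(b,\theta_b)$ in each block $b$. The other candidates in the blocks are *bad*. Each input has an active block $J$, uniform on $[B]$. The predictors, as functions of the input, do not depend on $\theta$.

*Step 1: a common reduction.* In each part we construct valid laws $Q_\theta$ and numbers $\epsilon\le1/8$, $\rho>0$ and $G\ge1/2$ with $\rho G=\delta$ and the following properties.

- **(a)** The benchmark is at most $1-G$.
- **(b)** Given the input and $J$, the set of candidate $(J,\theta_J)$ misses with probability at least $\rho$ whenever it has size $0$. Every other set of size $0$ misses with probability at least $(1+\epsilon)\rho$.
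- **(c)** Fix $t$ and $b$. Condition on $J_t=b$ and on the coordinates of $\theta$ other than $\theta_b$. Let $P_j$ be the law of all inputs and active blocks when $\theta_b=j$, and let $P_0$ be their law when all candidates in block $b$ are bad. Then $\mathrm{KL}(P_j\|P_0)\le\frac18\log H$.

These properties force an excess size of at least $\epsilon/9$. Let $G_1(\theta)$ be the probability, averaged over $t$, that the procedure selects $(J_t,\theta_{J_t})$ and that this set has size $0$. Let $G_2(\theta)$ be the averaged probability that it selects another set of size $0$. Validity and (b) give $G_1+(1+\epsilon)G_2\le G$. By (a), the excess size is at least
$$G-G_1-G_2\ge\frac\epsilon{1+\epsilon}\,(G-G_1).$$
Draw $\theta$ uniformly. By (c) and Fano's inequality, the mean of $G_1(\theta)$ is at most $1/8+1/4=3/8$. For some $\theta$, the excess is therefore at least $\epsilon/(8(1+\epsilon))\ge\epsilon/9$.

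*Step 2: construction for (i).* Let $R=L/\kappa\ge4$, $B=\lceil R\rceil$ and $H=\lfloor(K-1)/B\rfloor$. Since $B\le5R/4\le5\sqrt K/16$, we have $H\ge\sqrt K\ge16$. Set
$$\epsilon=\frac1{18}\min\Big\{1,\frac1\kappa\sqrt{\frac{\log K}{N\alpha}}\Big\},\qquad a=(1-\kappa)\alpha,\qquad a'=a-2\kappa\epsilon\alpha\ge\frac\alpha4 .$$
The input is $X=(J,(E_i)_i)$, with one bit $E_i$ for each candidate in the blocks. The bits are independent of each other and of $J$. They have mean $a$ for good candidates and $a'$ for bad ones.

If $E_i=1$, let $C_i=\emptyset$. If $E_i=0$ and $i$ lies in block $J$, let $C_i=T_i$. Every other set, including each spare one, equals $\mathcal Y$. Only empty sets miss $y_0$, so the instance has margin $\kappa$.

Put $u=R/B\in[4/5,1]$, $G=u(1-a)$ and $\rho=B\kappa\alpha/(1-a)$. Then $\rho G=\delta$. Since $\alpha\le1/8$, we have $G\ge1/2$ and $\rho\le\frac87(\delta+\kappa\alpha)\le1/2$.

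For (a), consider the rule that selects $(J,\theta_J)$ with probability $u$ when that set is nonempty, and otherwise selects a spare candidate. Its expected size is $1-G$. Under any valid law with this input distribution, the probability that a given good set is nonempty and misses is at most $\alpha-a=\kappa\alpha$. The rule thus has miscoverage at most $uB\kappa\alpha=\delta$, and $\mathrm{OPT}\le1-G$.

For (b), let $Y=y_z$, where the bits $z_i$ are independent given $X$. If $C_i=T_i$, the bit has mean $\rho$ for a good candidate and $(1+\epsilon)\rho$ for a bad one. All other bits are zero. Empty sets always miss, so (b) holds. A good candidate has miscoverage $a+(1-a)\rho/B=\alpha$. A bad candidate has miscoverage
$$a'+\kappa\alpha(1+\epsilon)\frac{1-a'}{1-a}\le a'+\kappa\alpha(1+\epsilon)\Big(1+\frac\epsilon7\Big)\le a'+\kappa\alpha(1+2\epsilon)=\alpha .$$
Hence $Q_\theta$ is valid.

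For (c), the laws $P_j$ and $P_0$ differ in one bit per input. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(P_j\|P_0)\le N\frac{(a-a')^2}{a'(1-a')}\le19N\alpha\kappa^2\epsilon^2\le\frac{19}{324}\log K\le\frac18\log H .$$
Step 1 now proves (i), with constant $1/162$.

*Step 3: construction for (ii).* Use the predictors (8), for which every instance has margin $1$. Let $B=\lceil L\rceil\le3L/2$ and $H=\lfloor K/B\rfloor$. Then $H\ge16$ and $H\ge K/(2L)\ge\sqrt{eK/L}$, so $B\log H\ge\Lambda/2$. Set
$$\epsilon=\frac18\min\Big\{1,\sqrt{\frac{B\log H}N}\Big\},\qquad a=\frac34,\qquad a'=\frac a{1+\epsilon}.$$
The input is $X=\xi\in\{0,1\}^K$. Given $J$, the candidates in block $J$ independently have size $0$, with probability $a$ for the good one and $a'$ for the bad ones. All other sizes equal $1$.

Put $u=L/B\in[2/3,1]$, $G=ua\ge1/2$ and $\rho=\alpha B/a\le1/2$. Then $\rho G=\delta$.

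For (a), let $w$ equal $u$ on the good candidates and $0$ elsewhere, so that $\|w\|=L\ge1$. MinSE with the constraint $q\le w$ has zero slack, so (4) is at most $\alpha L=\delta$ for this rule. It puts mass $u$ on a set of size $0$ whenever $(J,\theta_J)$ has size $0$. Hence $\mathrm{OPT}_{\rm size}\le1-G$.

For (b), let $Y=y_z$ with independent bits given $X$. For a set of size $0$, the bit has mean $\rho$ if the candidate is good and $(1+\epsilon)\rho$ if it is bad. All other bits are zero. Each candidate in a block has miscoverage $a\rho/B=\alpha$, and spare candidates never miss. Hence $Q_\theta$ is valid.

For (c), only inputs with active block $b$ distinguish $P_j$ from $P_0$. Given $J_t=b$, their expected number is at most $1+N/B$. Each contributes at most $(a-a')^2/(a'(1-a'))\le3\epsilon^2$ to the divergence. Therefore
$$\mathrm{KL}(P_j\|P_0)\le3\epsilon^2\Big(1+\frac NB\Big)\le\frac3{64}(1+\log H)\le\frac18\log H .$$
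Step 1 gives an excess size of at least $\frac1{72\sqrt2}\min\{1,\sqrt{\Lambda/N}\}$, which proves (ii). ∎
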